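\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}

\title{Exact Finite-Sample Variance Decomposition of Bagging:\\ Sharp Spectral Filters for Sampling with Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Subagging multiplies each Hoeffding variance component of a base learner by an explicit factor. Su et al.\ (2026) interpreted this identity as a spectral filter and left sampling with replacement open. We prove an exact finite-sample identity for every exchangeable resampling scheme of fixed size and every symmetric square-integrable learner. Its attenuation factors are optimal for each interaction capacity $M$ of the learner. For subagging they do not depend on $M$, but for the bootstrap they do. With $k$ draws from $n$ observations, the largest possible ratio of ensemble variance to member variance is exactly
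\[
1-\Big(\sum_{j=0}^{M}\binom kj (n-1)^{-j}\Big)^{-1}.
\]
For $k=n\to\infty$ these constants are $1/2,\,3/5,\,5/8,\,41/65,\dots$, and they increase to $1-1/e\approx0.632$. We also determine the role of the data distribution. When $k$ is proportional to $n$ and the smallest atom has mass $p_*\le1/3$, the worst ratio over all learners exceeds the half-sampling value $k/(n+k-1)$ by an amount of exact order $1/(1+np_*)$. When $np_*\to\infty$, the sharp factor at every fixed interaction order converges to that of half-sampling.
\end{abstract}

\section{Introduction}

Bagging \citep{breiman1996} averages a learner over resamples of size $k$ drawn with replacement from $n$ observations. Subagging \citep{buhlmann2002} draws them without replacement. Two rules are used to translate between the methods. The first counts distinct observations and matches the ordinary bootstrap with a subsampling ratio of $0.632$. The second comes from expansions of smooth statistics and matches it with a ratio of $1/2$ \citep{buja2006,friedman2007}.

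For subagging, variance reduction is understood exactly. Let $\zeta_c$ be the variance of the $c$-th canonical Hoeffding kernel of a symmetric learner. Theorem~4.1 of \citet{su2026}, a form of the U-statistic variance formula of \citet{hoeffding1948}, states that the subagged predictor $F$ satisfies
\begin{equation}\label{eq:su}
\Var(F)=\sum_{c=1}^k\gamma_c\binom kc\zeta_c,\qquad \gamma_c=\prod_{j=0}^{c-1}\frac{k-j}{n-j}.
\end{equation}
One ensemble member has variance $\sum_c\binom kc\zeta_c$, so $\gamma_c$ is the transfer function of a low-pass filter. \citet{su2026} close by asking for an orthogonal decomposition that gives a complete finite-sample description of sampling with replacement.

The obstacle is that a learner can react to repeated observations. For continuous data the numbers $\zeta_c$ carry no information about this reaction, because ties have probability zero in a fresh sample. A theory of the bootstrap must therefore answer two questions:
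\begin{itemize}
\item \textbf{\textit{What is the spectrum of a learner trained on a resample with repetitions, and by what factor does aggregation multiply each component?}}
\item \textbf{\textit{Which properties of the learner and the data decide between the ratios $1/2$ and $0.632$?}}
\end{itemize}

Our contributions are the following.
\begin{itemize}
\item \textbf{Exact Identity for Exchangeable Resampling.} Theorem~\ref{thm:main} splits an ensemble member into orthogonal components. Aggregation multiplies the variance of the component of order $c$ by a number $\lambda_{c,M}$ and removes the remainder. The number depends only on $c$, the scheme and the capacity $M$, and it cannot be improved. Identity~\eqref{eq:su} is a special case.
\item \textbf{The Filtering Law of the Bootstrap.} Theorem~\ref{thm:law} computes $\lambda_{c,M}$ for all $n,k,c,M$, bounds it geometrically, and finds its limit. The two translation rules are the endpoints $M=1$ and $M=k$ of one formula.
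\item \textbf{Sharp Dependence on the Distribution.} Theorem~\ref{thm:atoms} gives matching upper and lower bounds on the worst variance ratio in terms of the smallest atom. Theorem~\ref{thm:half} gives a necessary and sufficient condition for the half-sampling value to bound all learners, however irregular, and extends the conclusion to every fixed order.
\end{itemize}

\section{Related Work}

\subsection{Bagging Versus Subagging}
\citet{buja2006} showed that, for U-statistics of fixed order, bagging with $k=\alpha n$ behaves asymptotically like subagging with ratio $\alpha/(1+\alpha)$. They suggested on the basis of simulations that the equivalence is universal. We call $\alpha/(1+\alpha)$ the half-sampling value, after the case $\alpha=1$. \citet{friedman2007} found the same correspondence for smooth estimators. For nearest neighbor rules, in contrast, the matching ratio is $1-e^{-\alpha}$ \citep{hall2005}. These results are asymptotic and concern particular families of learners. We study one feature of the two procedures, their variance attenuation, but do so in finite samples and uniformly over learners.

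\subsection{Finite-Sample Variance Identities}
Formula~\eqref{eq:su} belongs to the classical theory of U-statistics \citep{hoeffding1948,lee1990}. For sampling with replacement, \citet{zhou2021} rewrite the ensemble as a U-statistic with a modified kernel and derive limit theorems; see \citet{roychowdhury2026} for recent work on inference. \citet{buja2016} give an exact von Mises expansion of a bagged functional, whose terms are not orthogonal because they include diagonals. \citet{peng2021} obtain the infinitesimal jackknife by projecting a bootstrap replicate on linear functions of the resampling weights. \citet{oconnell2026} separates the Monte Carlo variance of a forest from the covariance between trees. Our first step, a Hoeffding decomposition conditional on the resampling design, is also used for cross-validation by \citet{oconnellspeiser2026}. To our knowledge, none of these works determines the attenuation factors of the bootstrap.

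\subsection{Distribution-Free Bounds}
The closest general bound is the variance drop lemma of \citet{madiman2007}. It implies that the ratio of ensemble variance to member variance is at most the inclusion probability of one observation, which is $1-(1-1/n)^k$ for the bootstrap. \citet{chang2024} prove that this constant is sharp when the selected indices are observed. This bound is the case $c=1$, $M=k$ of our filtering law, and we do not claim it as new. We obtain the strictly smaller optimal constant for every $M<k$, and a further improvement for distributions without small atoms. \citet{soloff2024} bound the leave-one-out changes of a bagged predictor through its covariances with the inclusion indicators. Lemma~\ref{lem:loo} refines that idea to exploit tied data. Other standard tools are credited where they are used.

\section{Mathematical Framework}

We fix a test point and omit it from the notation. Appendix~\ref{app:notation} lists the main symbols.

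\subsection{Problem Setup and the Aggregated Estimator}
Let $Z=(Z_1,\dots,Z_n)$, $n\ge2$, be i.i.d.\ with law $P$ on a standard Borel space $\mathcal Z$. We assume that $P$ is not a point mass. A \emph{resampling scheme} of size $k\ge1$ is an exchangeable vector $W=(W_1,\dots,W_n)$ of nonnegative integers with sum $k$, independent of $Z$. Subagging has $W_i\in\{0,1\}$. The \emph{bootstrap} has $W$ multinomial with $k$ trials and equal cell probabilities, where $k>n$ is allowed. The Dirichlet--multinomial scheme of \citet{le2026} is a third example.

For $a\in\mathbb N_0^n$, write $|a|=\sum_i a_i$ and let $Z^a$ be the list containing $a_i$ copies of $Z_i$. For a symmetric measurable learner $h:\mathcal Z^k\to\mathbb R$, set
\[
H=h(Z^W),\qquad F=\E[H\mid Z],\qquad \theta=\E H .
\]
Thus $H$ is one ensemble member and $F$ is the full ensemble. Let $F^{(B)}$ be the average of $B$ members built from independent copies of $W$. The ratio $\Var(F)/\Var(H)$ is also the correlation between two members.

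\begin{assumption}[Interaction Capacity $M$]\label{ass:cap}
For an integer $1\le M\le k$ there is a symmetric measurable $g:\mathcal Z^M\to\mathbb R$ such that
\[
h(z_1,\dots,z_k)=\sum_{A\subseteq[k],\,|A|=M}g(z_A)\qquad\text{for all }z\in\mathcal Z^k .
\]
Moreover, $\E g(Z^a)^2<\infty$ whenever $|a|=M$ and $\Prob(W_i\ge a_i\text{ for all }i)>0$.
\end{assumption}

Every symmetric learner with $\E H^2<\infty$ has capacity $M=k$, so the assumption excludes no such learner. The classes are linear spaces and increase with $M$, since each set of $m\le M$ positions lies in the same number of sets of $M$ positions. The assumption is the spectral truncation of \citet[Assumption~5.3]{su2026}, required to hold on tied inputs as well.

\begin{remark}[The Reference Variance]
For subagging, $H$ has the law of $h$ on a fresh sample. For the bootstrap it does not, and no general comparison with the fresh-sample variance is possible. Let $P$ be nonatomic, $k\ge2$, and $h(z)=\ind\{z\text{ has a tie}\}\sum_t u(z_t)$ with $u$ bounded and of positive variance. Every $\zeta_c$ is zero, yet $F$ is a positive multiple of $\sum_i u(Z_i)$. We therefore compare $F$ with $H$.
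\end{remark}

\subsection{The Hoeffding Decomposition and Multiplicity Profiles}
Let $\E_i$ integrate out $Z_i$ with all other variables, including $W$, held fixed. Let $\E_W$ integrate out $W$. The operators
\[
Q_C=\prod_{i\in C}(I-\E_i)\prod_{i\notin C}\E_i,\qquad C\subseteq[n],
\]
are mutually orthogonal projections that sum to the identity \citep{hoeffding1948,efron1981}. They commute with $\E_W$, and $Q_Cf=0$ if $f$ does not depend on $Z_i$ for some $i\in C$. The order-$c$ variance of the ensemble is
\[
v_c=\sum_{|C|=c}\E(Q_CF)^2,\qquad\text{so that}\qquad \Var(F)=\sum_{c\ge1}v_c .
\]
A kernel is \emph{canonical} if it is symmetric, square-integrable, and has mean zero in each argument.

\begin{definition}[Multiplicity Profile and Attenuation Factor]\label{def:profile}
For nonempty $C\subseteq[n]$, let $\mathcal V_C\subseteq L^2(W)$ be the space of polynomials in $W_1,\dots,W_n$ that have total degree at most $M$ and are divisible by $\prod_{i\in C}W_i$. The \emph{profile} $\varphi_C$ is the orthogonal projection of the constant $1$ on $\mathcal V_C$. For $|C|=c$, the \emph{attenuation factor} is
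\[
\lambda_{c,M}=\E\varphi_C=\E\varphi_C^2 .
\]
\end{definition}

Equivalently, $\lambda_{c,M}$ is the least nonnegative constant such that $(\E\psi)^2\le\lambda_{c,M}\E\psi^2$ on $\mathcal V_C$. It is nonincreasing in $c$ and nondecreasing in $M$. Put $\pi_c=\Prob(W_1\cdots W_c>0)$, and let $d$ be the largest $c\le\min(M,n)$ with $\pi_c>0$. For $c\le d$ we have $\lambda_{c,M}>0$, because $\prod_{i\in C}W_i\in\mathcal V_C$ has positive mean. For $|C|>d$ we have $\mathcal V_C=\{0\}$.

\begin{definition}[Spectrum of an Ensemble Member]
For $1\le c\le d$, let $\mathcal S_c$ be the closed space of random variables $\sum_{|C|=c}\varphi_C(W)\,u(Z_C)$ with $u$ canonical. Let $\sigma_c^2$ be the variance of the orthogonal projection of $H$ on $\mathcal S_c$.
\end{definition}

\section{Exact Variance Decomposition and Spectral Filtering}

We first state the identity for a general scheme and then evaluate it for the bootstrap.

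\subsection{The Finite-Sample Identity}

\begin{theorem}[Exact Variance Decomposition of Bagging]\label{thm:main}
Fix any resampling scheme and let Assumption~\ref{ass:cap} hold. There are canonical kernels $g_1,\dots,g_d$ and a remainder $R$ such that
\begin{align}
H&=\theta+\sum_{c=1}^d\sum_{|C|=c}\varphi_C(W)\,g_c(Z_C)+R,\label{eq:H}\\
F&=\theta+\sum_{c=1}^d\lambda_{c,M}\sum_{|C|=c}g_c(Z_C).\label{eq:F}
\end{align}
The terms in each expansion are mutually orthogonal, $R$ is orthogonal to every $\mathcal S_c$, and $\E[R\mid Z]=0$. With $\sigma_0^2=\E R^2$, we have $v_c=\lambda_{c,M}\sigma_c^2$ and
\begin{equation}\label{eq:main}
\Var(H)=\sigma_0^2+\sum_{c=1}^d\sigma_c^2,\qquad
\Var(F)=\sum_{c=1}^d\lambda_{c,M}\,\sigma_c^2 .
\end{equation}
For a finite ensemble,
\begin{equation}\label{eq:finiteB}
\Var(F^{(B)})=\frac{\sigma_0^2}{B}+\sum_{c=1}^d\Big(\lambda_{c,M}+\frac{1-\lambda_{c,M}}{B}\Big)\sigma_c^2 .
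\end{equation}
Conversely, let $P$ be nonatomic. Every nonnegative vector $(\sigma_1^2,\dots,\sigma_d^2)$ is the spectrum of a bounded learner of capacity $M$ with $\sigma_0^2=0$. For the bootstrap with $M\ge2$, the value of $\sigma_0^2\ge0$ can be prescribed as well.
\end{theorem}

\begin{proof}[Proof Sketch and Methodological Insight]
We decompose $H$ in the original observations with $W$ held fixed. This preserves orthogonality in the presence of repetitions. As a function of $W$, the component $Q_CH$ lies in $\mathcal V_C$. On that space, averaging over $W$ is the inner product with $\varphi_C$, so only the direction $\varphi_C$ survives aggregation. For the converse, a learner recovers the multiplicities from the ties in its input, and a polynomial of degree $M$ requires inspecting only $M$ positions at a time. The full proof is in Appendix~\ref{app:main}.
\end{proof}

\begin{corollary}[The Attainable Variance Profiles]\label{cor:region}
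Every learner of capacity $M$ satisfies
\[
\sum_{c=1}^d\frac{v_c}{\lambda_{c,M}}\le\Var(H),\qquad\text{and hence}\qquad \Var(F)\le\lambda_{1,M}\Var(H).
\]
For nonatomic $P$, none of these constants can be decreased. For the bootstrap with $M\ge2$ and nonatomic $P$, the first inequality is the only constraint on the nonnegative numbers $v_1,\dots,v_d,\Var(H)$.
\end{corollary}

\begin{proof}
Substitute $\sigma_c^2=v_c/\lambda_{c,M}$ in \eqref{eq:main}, use $\lambda_{c,M}\le\lambda_{1,M}$, and apply the converse part of Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}[Subagging as a Special Case]
Suppose that $W_i\in\{0,1\}$ and $|C|=c\le M$. Then $\prod_{i\in C}W_i$ is the indicator that $C$ is selected, and all of $\mathcal V_C$ vanishes off that event. Hence $\varphi_C$ is this indicator and $\lambda_{c,M}=\gamma_c$. Expansion~\eqref{eq:H} is then the usual Hoeffding expansion, with $R=0$ and $\sigma_c^2=\binom kc\zeta_c$, and \eqref{eq:main} becomes \eqref{eq:su}.
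\end{remark}

\subsection{The Spectral Filtering Law of the Bootstrap}
From now on the scheme is the bootstrap, so $d=\min(M,n)$. Write $(k)_j=k(k-1)\cdots(k-j+1)$ and
\[
\mu_j=\frac{(k)_j}{n^j},\qquad
\ell_M(n,k)=1-\Big(\sum_{j=0}^M\binom kj(n-1)^{-j}\Big)^{-1},\qquad
e_m(\alpha)=\sum_{j=0}^m\frac{\alpha^j}{j!}.
\]

\begin{theorem}[The Bootstrap Filtering Law]\label{thm:law}
Let $1\le c\le M\le k$ and $c\le n$.
\begin{enumerate}
\item[(i)] \textbf{Exact value.} Index a vector $b$ and a matrix $G$ by the $a\in\{1,2,\dots\}^c$ with $|a|\le M$, and set
\[
b_a=\mu_{|a|},\qquad
G_{a,a'}=\sum_{r\in\mathbb N_0^c,\ r\le a,\ r\le a'}\mu_{|a|+|a'|-|r|}\prod_{i=1}^c\binom{a_i}{r_i}\binom{a_i'}{r_i}r_i!.
\]
Then $\lambda_{c,M}=b^\top G^{+}b$, where $G^+$ is the pseudoinverse.
\item[(ii)] \textbf{Closed forms.}
\[
\lambda_{1,M}=\ell_M(n,k),\qquad
\lambda_{c,c}=\frac{\mu_c^2}{\sum_{j=0}^c\binom cj\mu_{c+j}},\qquad
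\lambda_{c,k}=\sum_{j=0}^c(-1)^j\binom cj\Big(1-\frac jn\Big)^k .
\]
\item[(iii)] \textbf{Geometric decay.} If $c<n$, then $\lambda_{c,M}\le\prod_{j=0}^{c-1}\ell_{M-j}(n-j,k-j)$. If $k<n$, this product is at most $\lambda_{1,M}^c$.
\item[(iv)] \textbf{Limit.} Let $n\to\infty$ and $k/n\to\alpha\in(0,\infty)$. For fixed $c$ and $M$,
\[
\lambda_{c,M}\longrightarrow\sum_{\substack{j_1,\dots,j_c\ge1\\ j_1+\dots+j_c\le M}}\ \prod_{i=1}^c\Big(\frac1{e_{j_i-1}(\alpha)}-\frac1{e_{j_i}(\alpha)}\Big).
\]
In particular, $\lambda_{c,c}\to(\alpha/(1+\alpha))^c$. At full capacity, $\lambda_{c,k}\to(1-e^{-\alpha})^c$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch and Methodological Insight]
Conditioning on $W_C$ does not raise the degree of a polynomial, so $\varphi_C$ depends on $W_C$ alone. For $c=1$ we must approximate the constant $1$ by a polynomial that vanishes at zero. The squared error is the Christoffel function of the binomial law at zero, which the Krawtchouk polynomials evaluate. In the limit the multiplicities become independent Poisson variables, and the basis factorizes. The full proof is in Appendix~\ref{app:law}.
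\end{proof}

\begin{remark}[A Sharp Bound by the Bootstrap Variance]
Since $\Var(H)=\Var(F)+\E\Var(H\mid Z)$, Corollary~\ref{cor:region} and Theorem~\ref{thm:law} give
\[
\Var(F)\le\Big(\sum_{j=1}^M\binom kj(n-1)^{-j}\Big)\,\E\Var(H\mid Z),
\]
with the best possible constant. For $k=n\to\infty$ the constant is $1$ for additive learners, $3/2$ for pairwise learners, and $e-1$ for unrestricted learners.
\end{remark}

\section{The Data Distribution and the Half-Sampling Threshold}\label{sec:atoms}

The extremal learners of Theorem~\ref{thm:main} use ties to identify repeated draws. If $P$ has only large atoms, a tie no longer reveals a repetition. We now quantify this effect.

\subsection{Finite-Sample Bounds in Terms of the Smallest Atom}
Define
\[
\rho_{n,k}(P)=\sup_h\frac{\Var(F)}{\Var(H)},\qquad
\rho^{(c)}_{n,k}(P)=\sup_h\frac{v_c}{\Var(H)},
\]
where $h$ ranges over all symmetric learners with $0<\Var(H)<\infty$. Let
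\[
p_*=p_*(P)=\inf\{P(T):P(T)>0\}\in[0,1/2].
\]
If $P$ has finite support, $p_*$ is the mass of its smallest atom. Otherwise $p_*=0$. Put
\[
\beta=\frac{kn}{(n-1)^2},\qquad \tau=\frac{k(k-1)(n-1)}{n^2(n+k-1)},\qquad m_r=\E W_1^r .
\]

\begin{theorem}[Sharp Dependence on the Smallest Atom]\label{thm:atoms}
For all $n\ge2$, $k\ge1$ and $P$,
\begin{equation}\label{eq:atoms}
\frac{(1-2p_*)^2\,\tau^2}{m_4\,(1+3np_*)}\ \le\ \rho_{n,k}(P)-\frac{k}{n+k-1}\ \le\ \frac{4+e^{2\beta}}{16\,np_*},
\end{equation}
where the right side is infinite if $p_*=0$. If $p_*=0$, then for every $M$ the supremum of $\Var(F)/\Var(H)$ over learners of capacity $M$ is exactly $\ell_M(n,k)$.
\end{theorem}

Suppose that $k\ge2$ and $k/n$ stays in a compact subset of $(0,\infty)$. Then $\beta$ and $m_4$ are bounded, and $\tau$ is bounded away from zero. Since $\rho_{n,k}\le1$, the difference in \eqref{eq:atoms} has exact order $1/(1+np_*)$ whenever $p_*\le1/3$. This covers every $P$ that is not supported on two points.

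The upper bound rests on two lemmas. In both, $P$ has finite support and $N_i=\#\{j\in[n]:Z_j=Z_i\}$.

\begin{lemma}[Leave-One-Out Bound with Ties]\label{lem:loo}
Let $F_{-i}=\E[H\mid Z,W_i=0]$. For every value of $Z$,
\[
\sum_{i=1}^n\frac{(F-F_{-i})^2}{1+(e^\beta-1)/(N_i+1)}\le\beta\,\Var(H\mid Z).
\]
\end{lemma}

\begin{lemma}[Weighted Efron--Stein Inequality]\label{lem:es}
Let $\kappa\ge0$. Let $f,f_1,\dots,f_n$ be functions of $Z$ such that $f_i$ does not depend on $Z_i$. Then
\[
\Var(f)\le\Big(1+\frac{(\kappa+1)^2}{4(n+1)p_*}\Big)\sum_{i=1}^n\E\,\frac{(f-f_i)^2}{1+\kappa/(N_i+1)} .
\]
\end{lemma}

\begin{proof}[Proof Sketch and Methodological Insight]
Deleting an observation changes the law of the resample only slightly when its value occurs many times in the data. Lemma~\ref{lem:loo} makes this precise, at the price of a weight that discounts values with small counts. Small counts are rare, but they cannot be ignored, because an arbitrary learner may place all its variance on a rare event. Lemma~\ref{lem:es} shows that the Efron--Stein inequality absorbs the weight at a cost of $1+O(1/(np_*))$. The lower bound uses a quadratic function of a single count. The full proofs are in Appendices~\ref{app:loo}--\ref{app:atoms}.
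\end{proof}

\subsection{The Half-Sampling Filter at Every Order}

\begin{theorem}[The Half-Sampling Threshold]\label{thm:half}
Let $n\to\infty$ and $k/n\to\alpha\in(0,\infty)$, and let $P_n$ be any sequence of distributions that are not point masses. Then
\[
\rho_{n,k}(P_n)\to\frac{\alpha}{1+\alpha}\quad\text{if and only if}\quad np_*(P_n)\to\infty .
\]
In that case, for every fixed $c\ge1$,
\[
\rho^{(c)}_{n,k}(P_n)\to\Big(\frac{\alpha}{1+\alpha}\Big)^c .
\]
If instead every $P_n$ is nonatomic, then $\rho^{(c)}_{n,k}(P_n)=\lambda_{c,k}\to(1-e^{-\alpha})^c$.
\end{theorem}

\begin{proof}[Proof Sketch and Methodological Insight]
Split the data into many blocks. Given the number of draws from each block, the blocks are bootstrapped independently. A typical interaction of order $c$ meets $c$ different blocks, so the bound of Theorem~\ref{thm:atoms} applies to it $c$ times. A Gaussian limit supplies learners that attain the resulting factor. The full proof is in Appendix~\ref{app:half}.
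\end{proof}

\section{Concrete Case Study: A Pairwise Learner}

Take $k=n$ and a nonatomic $P$. Let $u$ be bounded, with mean zero and variance one. If $H=\sum_i\psi(W_i)u(Z_i)$, then
\[
\frac{\Var(F)}{\Var(H)}=\frac{(\E\psi(W_1))^2}{\E\psi(W_1)^2}.
\]
The sum of $u$ over the resample has $\psi(w)=w$ and limiting ratio $1/2$. The sum over its distinct values has $\psi(w)=\ind\{w>0\}$ and limiting ratio $1-1/e$. Between them lies the learner
\[
h(z)=4\sum_{t}u(z_t)-\sum_{s\ne t}u(z_t)\ind\{z_s=z_t\},
\]
which has capacity two and $\psi(w)=w(5-w)$. Its ratio is
\[
\frac{(4\mu_1-\mu_2)^2}{16\mu_1+2\mu_2-4\mu_3+\mu_4}\longrightarrow\frac35 .
\]
By Theorem~\ref{thm:law}, no sequence of pairwise learners has a larger limit. Table~\ref{tab:values} lists further values.

\begin{table}[ht]
\centering
\caption{Limits of $\lambda_{c,M}$ for the ordinary bootstrap, $k=n\to\infty$.}\label{tab:values}
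\begin{tabular}{lccccc}
\toprule
& $M=1$ & $M=2$ & $M=3$ & $M=4$ & $M=k$\\
\midrule
$c=1$ & $1/2$ & $3/5$ & $5/8$ & $41/65$ & $1-e^{-1}\approx0.632$\\
$c=2$ & -- & $1/4$ & $7/20$ & $77/200$ & $(1-e^{-1})^2\approx0.400$\\
$c=3$ & -- & -- & $1/8$ & $1/5$ & $(1-e^{-1})^3\approx0.253$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

Sampling with replacement acts as an exact spectral filter once each Hoeffding component is paired with its multiplicity profile. This gives the decomposition requested by \citet{su2026}. The optimal factors depend on the capacity of the learner, and the worst case over all learners is governed by the expected count $np_*$ of the rarest value. Our results concern variance only. Choosing $k$ also requires a model for the bias, which under the bootstrap depends on how the learner treats ties. When $np_*$ has a finite positive limit, Theorem~\ref{thm:atoms} gives the order of the gap from half-sampling, and its exact value remains open.

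\begin{thebibliography}{99}
\small
\bibitem[Bakry et al.(2008)]{bakry2008} D. Bakry, F. Barthe, P. Cattiaux and A. Guillin. A simple proof of the Poincar\'e inequality for a large class of probability measures. \emph{Electron. Commun. Probab.} 13:60--66, 2008.
\bibitem[Barankin(1949)]{barankin1949} E. W. Barankin. Locally best unbiased estimates. \emph{Ann. Math. Statist.} 20:477--501, 1949.
\bibitem[Breiman(1996)]{breiman1996} L. Breiman. Bagging predictors. \emph{Machine Learning} 24:123--140, 1996.
\bibitem[B\"uhlmann and Yu(2002)]{buhlmann2002} P. B\"uhlmann and B. Yu. Analyzing bagging. \emph{Ann. Statist.} 30:927--961, 2002.
\bibitem[Buja and Stuetzle(2006)]{buja2006} A. Buja and W. Stuetzle. Observations on bagging. \emph{Statistica Sinica} 16:323--351, 2006.
\bibitem[Buja and Stuetzle(2016)]{buja2016} A. Buja and W. Stuetzle. Smoothing effects of bagging: von Mises expansions of bagged statistical functionals. arXiv:1612.02528, 2016.
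\bibitem[Chang and Chen(2024)]{chang2024} Y. Chang and Q. Chen. On the maximal correlation of some stochastic processes. arXiv:2411.17109, 2024.
\bibitem[Efron and Stein(1981)]{efron1981} B. Efron and C. Stein. The jackknife estimate of variance. \emph{Ann. Statist.} 9:586--596, 1981.
\bibitem[Friedman and Hall(2007)]{friedman2007} J. H. Friedman and P. Hall. On bagging and nonlinear estimation. \emph{J. Statist. Plann. Inference} 137:669--683, 2007.
\bibitem[Hall and Samworth(2005)]{hall2005} P. Hall and R. J. Samworth. Properties of bagged nearest neighbour classifiers. \emph{J. R. Stat. Soc. B} 67:363--379, 2005.
\bibitem[Hoeffding(1948)]{hoeffding1948} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19:293--325, 1948.
\bibitem[Lancaster(1957)]{lancaster1957} H. O. Lancaster. Some properties of the bivariate normal distribution considered in the form of a contingency table. \emph{Biometrika} 44:289--292, 1957.
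\bibitem[Le and Park(2026)]{le2026} Q. V. Le and J. Park. Improving the predictive performance of bootstrap aggregating by Dirichlet resampling. arXiv:2609.21454, 2026.
\bibitem[Lee(1990)]{lee1990} A. J. Lee. \emph{U-Statistics: Theory and Practice}. Marcel Dekker, 1990.
\bibitem[Madiman and Barron(2007)]{madiman2007} M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. \emph{IEEE Trans. Inform. Theory} 53:2317--2329, 2007.
\bibitem[Nourdin and Peccati(2012)]{nourdin2012} I. Nourdin and G. Peccati. \emph{Normal Approximations with Malliavin Calculus}. Cambridge University Press, 2012.
\bibitem[O'Connell(2026)]{oconnell2026} N. S. O'Connell. Random forests as statistical procedures: design, variance, and dependence. arXiv:2602.13104, 2026.
\bibitem[O'Connell and Speiser(2026)]{oconnellspeiser2026} N. S. O'Connell and J. L. Speiser. A theory of cross-validation variance. arXiv:2611.14463, 2026.
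\bibitem[Peng et al.(2021)]{peng2021} W. Peng, L. Mentch and L. Stefanski. Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918, 2021.
\bibitem[RoyChowdhury and Lam(2026)]{roychowdhury2026} A. RoyChowdhury and H. Lam. Enhancing statistical-computational balance in uncertainty quantification of bagging: a cheap bootstrap approach. arXiv:2610.16243, 2026.
\bibitem[Rubin and Vitale(1980)]{rubin1980} H. Rubin and R. A. Vitale. Asymptotic distribution of symmetric statistics. \emph{Ann. Statist.} 8:165--170, 1980.
\bibitem[Soloff et al.(2024)]{soloff2024} J. A. Soloff, R. F. Barber and R. Willett. Bagging provides assumption-free stability. \emph{J. Mach. Learn. Res.} 25, 2024.
\bibitem[Su et al.(2026)]{su2026} Y. Su, M. Ye, Y. Wang, J. Guo and Y. Liu. Exact finite-sample variance decomposition of subagging: a spectral filtering perspective. arXiv:2604.10469, 2026.
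\bibitem[Szeg\H{o}(1975)]{szego1975} G. Szeg\H{o}. \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society, 1975.
\bibitem[Witsenhausen(1975)]{witsenhausen1975} H. S. Witsenhausen. On sequences of pairs of dependent random variables. \emph{SIAM J. Appl. Math.} 28:100--113, 1975.
\bibitem[Zhou et al.(2021)]{zhou2021} Z. Zhou, L. Mentch and G. Hooker. V-statistics and variance estimation. \emph{J. Mach. Learn. Res.} 22, 2021.
\end{thebibliography}

\appendix

\section{Notation}\label{app:notation}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Symbol} & \textbf{Definition}\\
\midrule
$n,\ k,\ M$ & Sample size, resample size, interaction capacity\\
$W,\ Z^a$ & Multiplicity vector; list with $a_i$ copies of $Z_i$\\
$\binom Wa,\ (W)_a$ & $\prod_i\binom{W_i}{a_i}$ and $\prod_i(W_i)_{a_i}$\\
$H,\ F$ & One ensemble member; the full ensemble\\
$Q_C$ & Hoeffding projection with $W$ held fixed\\
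$\mathcal V_C,\ \varphi_C,\ \lambda_{c,M}$ & Polynomial space, profile, attenuation factor\\
$\sigma_c^2,\ v_c$ & Order-$c$ spectrum of a member; order-$c$ variance of the ensemble\\
$p_*,\ N_i$ & Infimum of positive probabilities; number of observations equal to $Z_i$\\
$\rho_{n,k},\ \rho^{(c)}_{n,k}$ & Worst variance ratio, in total and at order $c$\\
$\|\cdot\|$ & The $L^2$ norm of a random variable\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Step 1: the components lie in $\mathcal V_C$.}
The polynomials $\binom wj$, $1\le j\le r$, span the same space as $w,\dots,w^r$. Hence $\mathcal V_C$ is spanned by the $\binom Wa$ with $|a|\le M$ and $a_i\ge1$ for all $i\in C$.

Group the sets $A$ in Assumption~\ref{ass:cap} by the number of copies of each index that they contain. This gives
\[
H=\sum_{|a|=M}\binom Wa\,g(Z^a).
\]
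We omit the terms whose coefficient vanishes almost surely. The others are square-integrable. If $a_i=0$ for some $i\in C$, then $Q_Cg(Z^a)=0$. Thus, for nonempty $C$,
\[
Q_CH=\sum_{|a|=M,\ a_i\ge1\ (i\in C)}\binom Wa\,Q_Cg(Z^a).
\]
For almost every $Z$, this function of $W$ belongs to $\mathcal V_C$. In particular it vanishes when $|C|>d$. Since $1-\varphi_C$ is orthogonal to $\mathcal V_C$,
\begin{equation}\label{eq:repr}
\E_W[\varphi_C\,Q_CH]=\E_W[Q_CH]=Q_CF .
\end{equation}

\paragraph{Step 2: the decomposition.}
Exchangeability of $W$ makes $F$ symmetric in $Z$. So for $c\le d$ there is a canonical kernel $g_c$ with $Q_CF=\lambda_{c,M}\,g_c(Z_C)$ for all $|C|=c$. This proves \eqref{eq:F}. Define
\[
R_\emptyset=Q_\emptyset H-\theta,\qquad R_C=Q_CH-\varphi_C\,g_{|C|}(Z_C)\quad(1\le|C|\le d),\qquad R=\sum_{|C|\le d}R_C .
\]
Then \eqref{eq:H} holds, and $\E_WR_\emptyset=0$. For nonempty $C$, identity \eqref{eq:repr} and $\E\varphi_C=\E\varphi_C^2=\lambda_{|C|,M}$ give
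\[
\E_WR_C=0,\qquad \E_W[\varphi_CR_C]=0 .
\]
The first equality yields $\E[R\mid Z]=0$. The second shows that $R_C$ is orthogonal to $\varphi_Cu(Z_C)$ for every canonical $u$. Both of these variables lie in the range of $Q_C$, and the ranges for different $C$ are orthogonal. This proves all the orthogonality claims.

It follows that the order-$c$ sum in \eqref{eq:H} is the projection of $H$ on $\mathcal S_c$. Therefore
\[
\sigma_c^2=\binom nc\lambda_{c,M}\|g_c\|^2,\qquad v_c=\binom nc\lambda_{c,M}^2\|g_c\|^2,
\]
and \eqref{eq:main} follows. The members are conditionally i.i.d.\ given $Z$, so $\Var(F^{(B)})=\Var(F)+(\Var(H)-\Var(F))/B$. This is \eqref{eq:finiteB}.

\paragraph{Step 3: the converse.}
Let $P$ be nonatomic, so that the $Z_i$ are almost surely distinct. Fix $c\le d$ and a bounded $u:\mathcal Z\to\mathbb R$ with mean zero and variance one. We show that the nonzero element
\[
H_c=\sum_{|C|=c}\varphi_C(W)\prod_{i\in C}u(Z_i)
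\]
of $\mathcal S_c$ is produced by a bounded learner of capacity $M$.

For a permutation $\pi$ of $[n]$, the substitution $W\mapsto(W_{\pi(1)},\dots,W_{\pi(n)})$ is an isometry of $L^2(W)$. It fixes $1$ and maps $\mathcal V_{[c]}$ onto $\mathcal V_{\pi([c])}$, so it maps $\varphi_{[c]}$ to $\varphi_{\pi([c])}$. Expand $\varphi_{[c]}$ in the spanning set of Step~1 and sum over $\pi$. This expresses $H_c$ as a linear combination of sums
\begin{equation}\label{eq:pattern}
\sum_{\substack{i_1,\dots,i_s\in[n]\\ \text{distinct}}}\ \prod_{j=1}^s\binom{W_{i_j}}{a_j}\prod_{j=1}^cu(Z_{i_j}),
\qquad s\ge c,\quad a_j\ge1,\quad a_1+\dots+a_s\le M .
\end{equation}
For $z\in\mathcal Z^k$, consider all ordered families of disjoint sets $A_1,\dots,A_s\subseteq[k]$ with $|A_j|=a_j$. Give a family the weight $\prod_{j\le c}u(y_j)$ if $z$ takes a constant value $y_j$ on each $A_j$ and $y_1,\dots,y_s$ are distinct. Give it weight zero otherwise. When the $Z_i$ are distinct, the total weight at $z=Z^W$ equals \eqref{eq:pattern}. Grouping the families by their union shows that the total weight is a bounded learner of capacity $a_1+\dots+a_s\le M$.

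Linear combinations of $H_1,\dots,H_d$ now give every spectrum with $\sigma_0^2=0$. Finally, consider the bootstrap with $M\ge2$. The learner $\sum_{s<t}\ind\{z_s=z_t\}$ has capacity two and yields $\sum_i\binom{W_i}2$. This is a nonconstant function of $W$ alone, so it is orthogonal to every $\mathcal S_c$. Adding a multiple of it gives any value of $\sigma_0^2$. \qed

\section{Proof of Theorem \ref{thm:law}}\label{app:law}

We use the multinomial factorial moments $\E(W)_a=\mu_{|a|}$.

\paragraph{Part (i).}
Let $|C|=c<n$. Given $W_C$, the other coordinates are multinomial with $k-|W_C|$ trials and $n-c$ cells. With $r=\sum_{i\notin C}a_i$, this gives
\begin{equation}\label{eq:cond}
\E[(W)_a\mid W_C]=\frac{(k-|W_C|)_r}{(n-c)^r}\prod_{i\in C}(W_i)_{a_i}.
\end{equation}
So conditioning on $W_C$ maps $\mathcal V_C$ into its subspace spanned by the $(W_C)_a$ with $a\in\{1,2,\dots\}^c$ and $|a|\le M$. By Jensen's inequality, $\E[\varphi_C\mid W_C]$ is at least as close to $1$ as $\varphi_C$ is. Uniqueness of the projection shows that $\varphi_C$ lies in this subspace. For $c=n$ the subspace is all of $\mathcal V_C$.

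The spanning functions have mean vector $b$. They have Gram matrix $G$, by the identity
\[
(w)_j(w)_{j'}=\sum_r\binom jr\binom{j'}r\,r!\,(w)_{j+j'-r}.
\]
The squared norm of the projection of $1$ is therefore $b^\top G^+b$.

\paragraph{Part (ii).}
The formula for $\lambda_{c,c}$ is part~(i) with the single index $a=(1,\dots,1)$.

If $|a|=k$, then $\binom Wa=\ind\{W=a\}$. So for $M=k$ the space $\mathcal V_C$ consists of all functions that vanish unless $W_i\ge1$ for every $i\in C$. Thus $\varphi_C$ is the indicator of that event, and $\lambda_{c,k}=\pi_c$. Inclusion--exclusion gives the stated sum.

For $c=1$ we use the classical reproducing kernel argument \citep{szego1975}. Let $I_1,\dots,I_k$ be the drawn indices and put $\chi_t=(n\ind\{I_t=1\}-1)/\sqrt{n-1}$. These variables are independent, with mean zero and variance one. The Krawtchouk polynomials
\[
q_j(W_1)=\binom kj^{-1/2}\sum_{A\subseteq[k],\,|A|=j}\ \prod_{t\in A}\chi_t,\qquad 0\le j\le k,
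\]
are therefore orthonormal. Expanding the products shows that $q_j$ is a combination of $\binom{W_1}{0},\dots,\binom{W_1}{j}$. When $W_1=0$, every $\chi_t$ equals $-(n-1)^{-1/2}$, so $q_j(0)^2=\binom kj(n-1)^{-j}$.

Set $\mathcal K(w)=\sum_{j\le M}q_j(0)q_j(w)$. Then $\E[\mathcal K(W_1)\psi(W_1)]=\psi(0)$ for every polynomial $\psi$ of degree at most $M$. The polynomial $1-\mathcal K/\mathcal K(0)$ vanishes at zero, and $\mathcal K$ is orthogonal to every such $\psi$ with $\psi(0)=0$. Hence $\varphi_{\{1\}}=1-\mathcal K(W_1)/\mathcal K(0)$. Since $\E\mathcal K(W_1)=1$, we obtain $\lambda_{1,M}=1-1/\mathcal K(0)=\ell_M(n,k)$.

\paragraph{Part (iii).}
Definition~\ref{def:profile} also makes sense for $M>k$, and we allow this during the induction. The formula $\lambda_{1,M}=\ell_M(n,k)$ remains true, because neither side changes once $M\ge k$.

We argue by induction on $c$. Let $c\ge2$, $\psi\in\mathcal V_{[c]}$, and $L=\prod_{j=1}^{c-1}\ell_{M-j}(n-j,k-j)$. Condition on $W_1=w$. If $w=0$ or $k-w<c-1$, then $\psi=0$. Otherwise $\psi$ is a polynomial of degree at most $M-1$ in $W_2,\dots,W_n$ that is divisible by $W_2\cdots W_c$. These coordinates form a bootstrap with parameters $(n-1,k-w)$. The function $\ell$ is nondecreasing in the number of draws, so the induction hypothesis gives
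\[
(\E[\psi\mid W_1])^2\le L\,\E[\psi^2\mid W_1].
\]
By \eqref{eq:cond}, $\E[\psi\mid W_1]\in\mathcal V_{\{1\}}$. Therefore
\[
(\E\psi)^2\le\ell_M(n,k)\,\E(\E[\psi\mid W_1])^2\le\ell_M(n,k)\,L\,\E\psi^2,
\]
which is the product bound.

If $2\le k<n$, Bernoulli's inequality gives $1-j/k\le(1-1/(n-1))^j$. Equivalently, $\binom{k-1}j(n-2)^{-j}\le\binom kj(n-1)^{-j}$. Hence $\ell_{M-1}(n-1,k-1)\le\ell_M(n,k)$. By iteration, each factor of the product is at most $\lambda_{1,M}$.

\paragraph{Part (iv).}
Since $\mu_j\to\alpha^j$, the entries of $b$ and $G$ converge to their counterparts for independent Poisson$(\alpha)$ variables $\Pi_1,\dots,\Pi_c$. The limiting Gram matrix is nonsingular, because a nonzero polynomial cannot vanish on all of $\mathbb N_0^c$. So $\lambda_{c,M}$ converges to the squared norm of the corresponding projection of $1$ in the Poisson model.

Apply Gram--Schmidt to $w,w^2,\dots$ under the Poisson law, and call the resulting orthonormal polynomials $r_1,r_2,\dots$. The case $c=1$ and part~(ii) give
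\[
\sum_{j=1}^m(\E r_j(\Pi_1))^2=\lim\ell_m(n,k)=1-\frac1{e_m(\alpha)}.
\]
Thus $(\E r_j(\Pi_1))^2=1/e_{j-1}(\alpha)-1/e_j(\alpha)$. For general $c$, the products $\prod_ir_{j_i}(\Pi_i)$ with $j_i\ge1$ and $\sum_ij_i\le M$ form an orthonormal basis of the space on which we project. Summing their squared means gives the limit. The limit of $\lambda_{c,k}$ follows from part~(ii) and the binomial theorem. \qed

\section{Proof of Lemma \ref{lem:loo}}\label{app:loo}

We apply Cauchy--Schwarz to a family of likelihood ratios, as in the variance bound of \citet{barankin1949}. Fix $Z$. The resampled values $Z_1^*,\dots,Z_k^*$ are i.i.d.\ from the empirical law $P_Z$. The empirical law without observation $i$ has density
\[
r_i(z)=\frac n{n-1}\Big(1-\frac{\ind\{z=Z_i\}}{N_i}\Big)
\]
with respect to $P_Z$. Put $L_i=\prod_{t=1}^kr_i(Z_t^*)$. Then $\E[L_i\mid Z]=1$ and $F_{-i}-F=\Cov(H,L_i\mid Z)$.

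Let $s=n/(n-1)^2$ and $t=1-(n-1)^{-2}\in[0,1)$. Direct integration gives
\[
\int r_ir_j\,dP_Z=\Big(\frac n{n-1}\Big)^2\Big(1-\frac2n+\frac{\ind\{Z_i=Z_j\}}{nN_i}\Big)=t+\frac{s\,\ind\{Z_i=Z_j\}}{N_i}.
\]
Consequently,
\[
\Cov(L_i,L_j\mid Z)=(t^k-1)+\ind\{Z_i=Z_j\}\big((t+s/N_i)^k-t^k\big).
\]
The constant matrix with entries $t^k-1$ is negative semidefinite. Applying Cauchy--Schwarz within each class of tied observations, we get for all $x\in\mathbb R^n$
\[
\Var\Big(\sum_ix_iL_i\ \Big|\ Z\Big)\le\sum_iN_i\big((t+s/N_i)^k-t^k\big)\,x_i^2 .
\]
Since $ks=\beta$ and $t\le1$, every integer $N\ge1$ satisfies
\[
N\big((t+s/N)^k-t^k\big)\le\beta+\frac1N\sum_{j\ge2}\frac{\beta^j}{j!}
\le\beta\Big(1+\frac{e^\beta-1}{2N}\Big)\le\beta\Big(1+\frac{e^\beta-1}{N+1}\Big).
\]
Write $\omega_i=1+(e^\beta-1)/(N_i+1)$ and $S=\sum_i(F_{-i}-F)^2/\omega_i$. Choose $x_i=(F_{-i}-F)/\omega_i$. Then
\[
S^2=\Cov\Big(H,\sum_ix_iL_i\ \Big|\ Z\Big)^2\le\Var(H\mid Z)\,\beta\sum_i\omega_ix_i^2=\beta\,\Var(H\mid Z)\,S .
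\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:es}}\label{app:es}

Put $\varepsilon=(\kappa+1)^2/(4(n+1)p_*)$ and $\omega_i=1+\kappa/(N_i+1)$.

\paragraph{Step 1: a Hardy-type inequality.}
We claim that for each $i$ and every function $u$ of $Z$,
\begin{equation}\label{eq:hardy}
\E\frac{\kappa\,u^2}{N_i+1}\le\varepsilon\|u\|^2+\sum_{j\ne i}\|u-\E_ju\|^2 .
\end{equation}
We use the Lyapunov function method \citep[see][]{bakry2008}. For any positive function $V$ of $Z$, Cauchy--Schwarz gives $(\E_ju)^2\le\E_j[u^2/V]\,\E_jV$. Taking expectations,
\begin{equation}\label{eq:lyap}
\|u-\E_ju\|^2=\|u\|^2-\|\E_ju\|^2\ge\E\Big[u^2\,\frac{V-\E_jV}{V}\Big].
\end{equation}
Write $N=N_i$ and $p=P(\{Z_i\})\ge p_*$, and take $V=1+1/N$. For $j\ne i$,
\[
V-\E_jV=
\begin{cases}
-\dfrac{1-p}{N(N-1)}&\text{if }Z_j=Z_i,\\[2ex]
\dfrac{p}{N(N+1)}&\text{if }Z_j\ne Z_i .
\end{cases}
\]
There are $N-1$ indices of the first kind and $n-N$ of the second. The first kind contributes $-(1-p)/N$ in total if $N\ge2$, and zero if $N=1$. Hence
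\[
\sum_{j\ne i}(V-\E_jV)\ge\frac1N\Big(\frac{(n-N)p}{N+1}-(1-p)\Big)=\frac1N\Big(\frac{(n+1)p}{N+1}-1\Big).
\]
Divide by $V=(N+1)/N$ and put $y=1/(N+1)$. We obtain
\[
\sum_{j\ne i}\frac{V-\E_jV}V\ge(n+1)p_*\,y^2-y\ge\kappa y-\varepsilon,
\]
where the last step follows by completing the square. Summing \eqref{eq:lyap} over $j\ne i$ proves \eqref{eq:hardy}.

\paragraph{Step 2: duality.}
We use the product-space form of the covariance identity from Malliavin calculus \citep[see][]{nourdin2012}. Let $u_i=\sum_{C\ni i}Q_Cf/|C|$. Then $\E_iu_i=0$, so $\E[f_iu_i]=0$. Therefore
\begin{equation}\label{eq:dual}
\Var(f)=\sum_i\sum_{C\ni i}\frac{\|Q_Cf\|^2}{|C|}=\sum_i\E[(f-f_i)\,u_i].
\end{equation}
By orthogonality,
\[
\sum_{j\ne i}\|u_i-\E_ju_i\|^2=\sum_{C\ni i}\frac{|C|-1}{|C|^2}\|Q_Cf\|^2 .
\]
Applying \eqref{eq:hardy} to $u_i$ now gives
\[
\sum_i\E[\omega_iu_i^2]\le\sum_i\sum_{C\ni i}\frac{|C|+\varepsilon}{|C|^2}\|Q_Cf\|^2\le(1+\varepsilon)\Var(f).
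\]
By Cauchy--Schwarz in \eqref{eq:dual},
\[
\Var(f)^2\le(1+\varepsilon)\Var(f)\sum_i\E\frac{(f-f_i)^2}{\omega_i}.
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:atoms}}\label{app:atoms}

\paragraph{Upper bound.}
Let $p_*>0$. The variable $F_{-i}$ does not depend on $Z_i$. Apply Lemma~\ref{lem:es} with $f=F$, $f_i=F_{-i}$ and $\kappa=e^\beta-1$, and then apply Lemma~\ref{lem:loo}. With $\varepsilon=e^{2\beta}/(4(n+1)p_*)$, this gives
\[
\Var(F)\le\beta(1+\varepsilon)\big(\Var(H)-\Var(F)\big).
\]
Thus $\rho_{n,k}(P)\le\Phi(\beta(1+\varepsilon))$, where $\Phi(x)=x/(1+x)$. The function $\Phi$ is concave and $x\Phi'(x)\le1/4$. So $\Phi(x(1+\delta))\le\Phi(x)+\delta/4$ for $x,\delta\ge0$. Use this twice, with $\beta=\frac k{n-1}\big(1+\frac1{n-1}\big)$, to get
\[
\rho_{n,k}(P)\le\frac k{n+k-1}+\frac1{4(n-1)}+\frac\varepsilon4 .
\]
Since $p_*\le1/2$, we have $1/(n-1)\le2/n\le1/(np_*)$. The upper bound in \eqref{eq:atoms} follows.

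\paragraph{Lower bound.}
Take a set $T$ with $p=P(T)\in(0,1)$ and put $\nu=p(1-p)$. Define
\[
\xi_i=\ind_T(Z_i)-p,\qquad X=\sum_i\xi_i,\qquad Y=\sum_iW_i\xi_i .
\]
Every function of $Y$ is produced by a symmetric learner. We have $\E\xi_1^2=\nu$, $\E\xi_1^3=\nu(1-2p)$ and $\E\xi_1^4\le\nu$. Independence gives
\begin{gather*}
\E X^2=n\nu,\qquad \E XY=nm_1\nu,\qquad \E Y^2=nm_2\nu,\\
\E XY^2=nm_2\nu(1-2p),\qquad \E Y^3=nm_3\nu(1-2p),\\
\E Y^4=nm_4\E\xi_1^4+3n(n-1)\E[W_1^2W_2^2]\,\nu^2\le nm_4\nu(1+3np).
\end{gather*}
Also $m_1=\mu_1$, $m_2=\mu_1+\mu_2$ and $m_3=\mu_1+3\mu_2+\mu_3$. Hence
\[
\frac{m_1^2}{m_2}=\frac k{n+k-1},\qquad \frac{m_1m_3-m_2^2}{m_2}=\frac{\mu_1\mu_2(1-1/n)}{m_2}=\tau .
\]
The residual $D=X-(m_1/m_2)Y$ has mean zero and is orthogonal to $Y$. It satisfies $\E[DY^2]=-n\nu(1-2p)\tau$.

Let $H$ be the projection of $X$ on the span of $Y$ and $Y^2-\E Y^2$. It is the orthogonal sum of $(m_1/m_2)Y$ and the projection of $D$. Therefore
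\[
\frac{\|H\|^2}{\|X\|^2}\ge\frac{m_1^2}{m_2}+\frac{(\E[DY^2])^2}{n\nu\,\E Y^4}\ge\frac k{n+k-1}+\frac{(1-2p)^2\tau^2}{m_4(1+3np)} .
\]
Both $H$ and $F$ have mean zero, and $\|H\|^2=\E[HX]=\E[FX]\le\|F\|\,\|X\|$. So $\Var(F)/\Var(H)\ge\|H\|^2/\|X\|^2$. Letting $p$ attain or approach $p_*$ proves the lower bound.

\paragraph{The case $p_*=0$.}
Write $\varphi_{\{1\}}=\psi(W_1)$, where $\psi$ has degree at most $M$ and $\psi(0)=0$. The learner $h(z)=\psi(\#\{t:z_t\in T\})$ has capacity $M$, because
\[
\binom{\#\{t:z_t\in T\}}j=\sum_{|A|=j}\ \prod_{t\in A}\ind_T(z_t).
\]
Keep $n$ and $k$ fixed and let $p=P(T)\to0$ through positive values. If no observation lies in $T$, then $H=F=0$. If $Z_i$ is the only one, then $H=\psi(W_i)$ and $F=\lambda_{1,M}$. Exactly one observation lies in $T$ with probability $np+O(p^2)$, and two or more do with probability $O(p^2)$. The learners are uniformly bounded, so $\theta=O(p)$ and
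\[
\Var(H)=np\,\lambda_{1,M}+O(p^2),\qquad \Var(F)=np\,\lambda_{1,M}^2+O(p^2).
\]
The ratio tends to $\lambda_{1,M}=\ell_M(n,k)$, which is the upper bound of Corollary~\ref{cor:region}. \qed

\section{Proof of Theorem \ref{thm:half}}\label{app:half}

Write $\bar\alpha=\alpha/(1+\alpha)$. If $np_*\to\infty$, then \eqref{eq:atoms} gives $\rho_{n,k}(P_n)\to\bar\alpha$. Otherwise $np_*$ is bounded along a subsequence. Along it $p_*\to0$, so the lower bound in \eqref{eq:atoms} stays away from zero. This proves the equivalence. The nonatomic statement follows from Theorems~\ref{thm:main} and~\ref{thm:law}. It remains to treat a fixed order $c$ when $np_*\to\infty$.

\paragraph{Upper bound.}
The argument follows the tensorization of maximal correlation \citep{witsenhausen1975}. Fix $m\ge c$ and split $[n]$ into $m$ blocks whose sizes $n_1,\dots,n_m$ differ by at most one. For block $j$, let $K_j$ be the number of draws that fall in it, $U_j$ the multiset of its observations, and $U_j^*$ the multiset of values drawn from it. The vector $K=(K_j)$ is independent of $Z$. Given $K$, the pairs $(U_j,U_j^*)$ are independent, and each is a bootstrap with parameters $(n_j,K_j)$.

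Given $K$, let $T_j:L^2(U_j)\to L^2(U_j^*)$ be conditional expectation. It preserves constants and means. Its adjoint is the bagging operator of block $j$. So its squared norm on mean-zero functions is $\varrho_j=\rho_{n_j,K_j}(P_n)$, read as zero when $K_j=0$. We have $K_j/n_j\to\alpha$ in probability and $n_jp_*\to\infty$. By \eqref{eq:atoms}, $\varrho_j\to\bar\alpha$ in probability. Also $0\le\varrho_j\le1$.

Take a learner with $v_c>0$ and let $f=\sum_{|C|=c}Q_CF$. Then $\|f\|^2=v_c=\E[f(H-\theta)]$. Since $H$ is a function of $U^*=(U_j^*)$, Cauchy--Schwarz gives
\begin{equation}\label{eq:adj}
\frac{v_c}{\Var(H)}\le\frac{\|\E[f\mid K,U^*]\|^2}{\|f\|^2}.
\end{equation}
For $J\subseteq[m]$, let $f_J$ be the sum of $Q_CF$ over the sets $C$ of size $c$ that meet exactly the blocks in $J$. It is a function of $(U_j)_{j\in J}$ with mean zero in each argument. Given $K$, the operator $\bigotimes_jT_j$ maps it to a function of $(U_j^*)_{j\in J}$ with mean zero in each argument. These images are orthogonal. The norm of a tensor product of operators is the product of their norms, so
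\[
\|\E[f\mid K,U^*]\|^2\le\sum_J\|f_J\|^2\ \E\prod_{j\in J}\varrho_j .
\]
For $|J|=c$, the expectation tends to $\bar\alpha^c$ and does not depend on the learner. All $Q_CF$ with $|C|=c$ have the same norm. Thus the share of $\|f\|^2$ carried by the sets $J$ with $|J|<c$ equals the probability that a uniform $c$-subset of $[n]$ has two points in one block. This probability is at most
\[
\binom c2\frac{\lceil n/m\rceil-1}{n-1}\le\binom c2\frac1m .
\]
By \eqref{eq:adj}, $\limsup\rho^{(c)}_{n,k}(P_n)\le\bar\alpha^c+\binom c2/m$. Now let $m\to\infty$.

\paragraph{Lower bound.}
Let $T$ be an atom of mass $p=p_*\le1/2$, and let $\delta_n=(np(1-p))^{-1/2}$. Then $\delta_n\to0$. Define
\[
\eta_i=\delta_n(\ind_T(Z_i)-p),\qquad X_n=\sum_i\eta_i,\qquad Y_n=\sum_iW_i\eta_i .
\]
We have $|\eta_i|\le\delta_n$, $\E\sum_i\eta_i^2=1$ and $\Var(\sum_i\eta_i^2)\le\delta_n^2$. So in probability $\sum_i\eta_i^2\to1$, and $\sum_i\eta_i^r\to0$ for each $r\ge3$.

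Given $Z$, the variable $Y_n-(k/n)X_n$ is a sum of $k$ i.i.d.\ centered terms bounded by $2\delta_n$. Its conditional variance $(k/n)(\sum_i\eta_i^2-X_n^2/n)$ tends to $\alpha$ in probability. Apply Lindeberg's theorem to $X_n$, and conditionally to this sum. We obtain
\[
(X_n,Y_n)\ \Rightarrow\ (X,Y)=(X,\ \alpha X+\sqrt\alpha\,X'),
\]
where $X$ and $X'$ are independent standard normal variables. The squared correlation of $X$ and $Y$ is $\bar\alpha$.

Let $f_n=\sqrt{c!}\sum_{|C|=c}\prod_{i\in C}\eta_i$. It has pure order $c$, and $\|f_n\|^2=(n)_c/n^c\le1$. By Newton's identities, $f_n$ is a fixed polynomial in the power sums $\sum_i\eta_i^r$, $r\le c$. Substituting the limits above gives the classical approximation \citep{rubin1980}
\[
f_n-\He_c(X_n)/\sqrt{c!}\to0\quad\text{in probability},
\]
where $\sum_c\He_c(x)t^c/c!=e^{tx-t^2/2}$.

Take $H=u(Y_n)$ with $u$ bounded, continuous and nonconstant. Then $v_c\ge(\E[f_nF])^2=(\E[f_nu(Y_n)])^2$. The products $f_nu(Y_n)$ are bounded in $L^2$, so they are uniformly integrable. Hence
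\[
\liminf\rho^{(c)}_{n,k}(P_n)\ge\frac{(\E[\He_c(X)\,u(Y)])^2}{c!\,\Var(u(Y))}.
\]
Let $u(Y)$ tend in $L^2$ to $\He_c(\tilde Y)$, where $\tilde Y=Y/\sqrt{\alpha^2+\alpha}$. Jointly normal standard variables with correlation $r$ satisfy $\E[\He_c(X)\He_c(\tilde Y)]=c!\,r^c$ \citep{lancaster1957}, and $\Var(\He_c(\tilde Y))=c!$. The right side therefore tends to $r^{2c}=\bar\alpha^c$. \qed

\end{document}
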